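# Nearly Sample-Optimal Kemeny Constant Estimation from Spanning Trees of Simple Graphs: A Collision-and-Pivot Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kemeny constant measures how long a random walk takes to reach a random target. Li, Liao, Li and Wang recently estimated it from uniform spanning trees (USTs), with a sample bound quadratic in both the average degree and the diameter. We ask how many USTs are really needed when they are the only view of the edges. For a connected, simple, unweighted graph with $n$ nodes and a known degree bound $D\le n$, we show that $O(D^{1/3}\epsilon^{-4/3}\log^4 n)$ trees suffice for relative error $\epsilon$, whatever the diameter. The same trees yield a $(1\pm\epsilon)$ spectral approximation of the entire Laplacian in polynomial time, although they may miss almost every edge. Our algorithm calibrates edge weights by collisions between trees, and spreads the resulting noise by a link-cut operation that we call a *pivot*. Conversely, for large $D$ and $\epsilon\le 1/20$, every estimator needs $\Omega(\min\{D,D^{1/3}\epsilon^{-4/3}\})$ trees, even on $D$-regular graphs with $2D+2$ nodes and diameter three. The worst-case sample complexity on simple graphs with an even number $n$ of nodes is therefore $\min\{n,n^{1/3}\epsilon^{-4/3}\}$, up to logarithmic factors.

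## 1 Introduction

The Kemeny constant (KC) of a graph is the expected time for a random walk to hit a target drawn from the stationary distribution. It does not depend on the starting node, and it is a standard measure of overall connectivity [11].

One way to approximate KC is to sample uniform spanning trees. The Tree-To-Forest algorithm (TTF) of Li et al. [8] compares each sample with a fixed breadth-first search (BFS) tree. It cuts shared edges and adds up signed volumes of the resulting 2-forests. With $O(\bar d^{\,2}\Delta^2/\epsilon^2)$ trees it attains relative error $\epsilon$ with constant probability, where $\bar d$ is the average degree and $\Delta$ is the diameter.

Once the samples are drawn, TTF reads only the degrees and the reference tree. In a variant tested in [8], the reference tree is itself a sample. This suggests a basic question:

> How many uniform spanning trees determine the Kemeny constant of an otherwise unseen graph?

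If degrees are at most $D$, then $O(D\log n)$ trees reveal every edge. At the other extreme, $O(\epsilon^{-2}\log n)$ trees form a spectral sparsifier when each edge is weighted by its inverse effective resistance [6, 7]. However, those weights are computed from the graph that we cannot see. We show that the answer lies in between, at the cube root of $D$. All graphs in this paper are connected, simple and unweighted. Our contributions are as follows.

**New Estimation Algorithm.** From $O(D^{1/3}\epsilon^{-4/3}\log^4 n)$ USTs, we compute a matrix $\hat L$ with $(1-\epsilon)L\preceq\hat L\preceq L$, where $L$ is the Laplacian (Theorem 3.8). This approximates KC, all effective resistances and all cut sizes at once. The degrees need not be given, and one may always take $D=n$. For a dense graph and fixed $\epsilon$, the algorithm sees only $\tilde O(n^{4/3})$ of the $\Theta(n^2)$ edges.

**Nearly Matching Lower Bound.** For large $D$ and $\epsilon\le1/20$, any estimator of KC needs $\Omega(\min\{D,D^{1/3}\epsilon^{-4/3}\})$ trees, even if it knows all degrees (Theorem 4.3). Thus neither exponent can be improved.

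**Separation from TTF.** On graphs from the same family, TTF needs $\Omega(D)$ trees even for relative error $1/2$ (Theorem 4.4). The improvement therefore requires a different estimator, and cannot come from a sharper analysis of TTF.

These results concern the number of samples. We do not claim a faster algorithm for a graph held in memory, and we report no experiments.

## 2 Preliminaries

### 2.1 Notations and Concepts

Let $G=(V,E)$ have $n\ge2$ nodes, $m$ edges and maximum degree at most $D\le n$. An estimator is given $V$, $D$, $\epsilon$ and independent USTs of $G$, each as a set of node pairs.

**Table 1: Frequently used notations.**

| Notation | Description |
|---|---|
| $b_e$ | The vector $\mathbf 1_u-\mathbf 1_v$ for a pair $e=uv$ |
| $L$, $L^\dagger$ | The Laplacian $\sum_{e\in E}b_eb_e^\top$ and its pseudo-inverse |
| $R(e)$ | The effective resistance $b_e^\top L^\dagger b_e$ |
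| $\tau(v,w)$ | The node following $v$ on the path from $v$ to $w$ in the tree $\tau$ |
| $X=Y\pm Z$ | The relation $-Z\preceq X-Y\preceq Z$ |

Let $0=\sigma_1<\sigma_2\le\dots\le\sigma_n$ be the generalized eigenvalues of the pair $(L,\operatorname{diag}L)$. These are the eigenvalues of the normalized Laplacian. We use two classical facts [11]:

$$\kappa(G)=\sum_{i\ge2}\frac1{\sigma_i},\qquad \Pr[e\in\tau]=R(e)\ge\frac1D\quad(e\in E).\tag{1}$$

We also use $bb^\top\preceq(b^\top X^\dagger b)X$, valid when $X\succeq0$ and $b$ lies in the range of $X$.

All our concentration estimates follow from one lemma. Fix $\lambda=C\ln^2n\ge1000$, where $C$ is a sufficiently large absolute constant.

**Lemma 2.1 (Concentration).** *Let $B\succeq0$ be a fixed matrix of order at most $n$. Let $X$ be either*

*(a) a sum of independent random matrices, each between $0$ and $B$, or*

*(b) a sum $\sum_{i=1}^{\omega}\sum_{e\in\tau_i}A_e$ over $\omega\le n^2$ independent USTs, with fixed matrices $0\preceq A_e\preceq B$.*

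*For each $\theta\in(0,1]$, with probability at least $1-n^{-10}$,*

$$X=\mathbb EX\pm\big(\theta\,\mathbb EX+(\lambda/\theta)B\big).$$

*Proof.* Conjugate by the inverse square root of $\mathbb EX+\lambda\theta^{-2}B$ on its range. The mean then has norm at most $1$, and every summand has norm at most $s=\theta^2/\lambda$. It suffices to bound the probability of a deviation of norm greater than $\theta$.

In case (a), the matrix Bernstein inequality [13] gives $2n\exp(-3\theta^2/(8s))$.

In case (b), the edge indicators form an $h$-homogeneous strongly Rayleigh distribution with $h=\omega(n-1)$. Indeed, they describe a UST of $\omega$ copies of $G$ glued at one node. For such distributions, under the same two norm bounds, Kyng and Song [7] give $2n\exp(-c\theta^2/(s(\log h+\theta)))$ with an absolute constant $c>0$.

Both bounds are at most $n^{-10}$ when $C$ is large. ∎

### 2.2 Existing Methods and Their Limitations

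**Reference Path Methods.** Angriman et al. [1], Liao et al. [10] and Li et al. [8] average signed overlaps between sampled trees and fixed paths. An important edge on a fixed path may appear in only an $O(1/D)$ fraction of the samples. Theorem 4.4 turns this into a lower bound for TTF.

**Edge Collection.** By (1), the union of $\lceil3D\ln n\rceil$ USTs equals $G$ with probability at least $1-1/n$. We use this method when $D$ is small.

**Reweighted Tree Sums.** The matrix $\sum_{e\in\tau}b_eb_e^\top/R(e)$ has mean $L$, and its averages concentrate rapidly [6, 7]. One could replace $R$ by the resistances of a current estimate and iterate, as in Tyler's fixed-point method [14]. But halving the current estimate halves the next one, so this iteration cannot correct even a global error of scale.

## 3 KC Estimation Algorithm

We first introduce two operations, collisions and pivots. We then combine them into a procedure that repeatedly improves an underestimate of $L$.

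### 3.1 Collisions and Pivots

Suppose that we hold a matrix $\hat L$ satisfying

$$\alpha L\preceq\hat L\preceq L,\qquad 0<\alpha\le1.\tag{2}$$

For every pair $e$ we can compute $r(e)=b_e^\top\hat L^\dagger b_e$. For every edge, the unknown ratio $x(e)=R(e)/r(e)$ lies in $[\alpha,1]$.

Take two independent batches of $\omega$ trees. Let $p(e)$ and $p'(e)$ be the fractions of trees containing $e$ in the two batches. The weight

$$z(e)=\frac{p(e)}{r(e)}\left(2-\frac{p'(e)}{r(e)}\right)$$

vanishes on non-edges. On edges,

$$\mathbb Ez(e)=x(e)\big(2-x(e)\big)\in[\alpha(2-\alpha),\,1].$$

This is the Newton step for a reciprocal. In expectation it nearly doubles a small $\alpha$ and never overshoots. Its negative term comes from *collisions*, that is, edges seen in both batches.

**Example 3.1.** Let $G$ be complete and $\hat L=L$, so that $r(e)=2/n$. One collision subtracts weight $n^2/(4\omega^2)$ from a single edge. This exceeds the degree of its endpoints unless $\omega=\Omega(\sqrt n)$.

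To use fewer trees, we must spread each collision over many edges while keeping all expected weights in $[\alpha(2-\alpha),1]$. We therefore need an averaging operator on an edge set that we do not know.

An *arc* is an edge with a direction. For a weight vector $a$ on arcs, write

$$L[a]=\frac12\sum_{(u,v)}a(u,v)\,b_{uv}b_{uv}^\top,\qquad \operatorname{load}_v(a)=\sum_w a(w,v).$$

A weight on an edge is assigned to both of its arcs. In particular, $L[\mathbf 1]=L$.

**Definition 3.2 (Pivot).** The pivot $P_\tau$ of a tree $\tau$ moves the weight of each arc $(w,v)$ to the arc $(v,\tau(v,w))$:

$$(P_\tau a)(v,u)=\sum_{w:\ \tau(v,w)=u}a(w,v).$$

**Lemma 3.3.** *Every pivot preserves total weight, and the mean pivot $P=\mathbb EP_\tau$ satisfies $P\mathbf 1=\mathbf 1$.*

*Proof.* The first claim is immediate. Let $u\ne w$ be neighbors of $v$, and suppose that $\tau(v,w)=u$. Linking $vw$ and cutting $vu$ gives a spanning tree $\tau'$ with $\tau'(v,u)=w$. The opposite exchange recovers $\tau$. Hence $\Pr[\tau(v,w)=u]=\Pr[\tau(v,u)=w]$, which also holds trivially for $u=w$. Summing over the neighbors $w$ of $v$ gives $(P\mathbf 1)(v,u)=1$. ∎

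**Discussion.** This exchange is the link-cut operation of [8], restricted so that the two edges meet at $v$. Applying $P_\tau$ requires only $\tau$ and the nonzero entries of $a$.

### 3.2 The Collision-and-Pivot Algorithm

**High-Level Idea.** We call a pair $e$, and its arcs, *light* if $r(e)\le\rho$, and *heavy* otherwise. Heavy edges collide often enough to keep their own weights when $\omega^2\rho$ is large. Light edges receive their weights through three rounds of pivots, which are accurate when $\omega/(\rho D)$ is large. Balancing the two conditions gives the cube root.

For $0<\epsilon\le1/2$, set

$$\delta=\frac{\epsilon}{2200},\qquad \mu=\frac\lambda\delta,\qquad \rho=(\mu D)^{-2/3},\qquad \omega=\lceil100\,\mu^{4/3}D^{1/3}\rceil .$$

For batch $j$, let $p_j(e)$ be the fraction of its trees containing $e$, and define

$$(Q_ja)(e)=\begin{cases}a(e)&\text{if the arc $e$ is heavy},\\[2pt] \dfrac1\omega\displaystyle\sum_{\tau\in\text{batch }j}(P_\tau a)(e)&\text{if the arc $e$ is light}.\end{cases}$$

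> **Algorithm 1: Collision-and-Pivot**
>
> **Input:** $V$, $D$, $\epsilon$ and independent USTs. **Output:** $\hat L$ and $\tilde\kappa$.
>
> 1. If $D<\mu^2$, let $\hat L$ be the Laplacian of the union of $\lceil3D\ln n\rceil$ trees, and go to step 4.
> 2. Let $\hat L$ be the Laplacian of one tree.
> 3. Repeat $\lceil12\ln n\rceil$ times:
>    - Compute $r$ from $\hat L$, and draw five fresh batches of $\omega$ trees.
>    - $z\gets(p_4/r)(2-p_5/r)$.
>    - $S\gets L[Q_3Q_2Q_1z]$.
>    - $Y\gets L[p_3/r]$ and $N\gets\hat L+6Y$.
>    - $\hat L\gets(S+5\delta N)/(1+205\delta)$.
> 4. Return $\hat L$, and the value $\tilde\kappa$ obtained from (1) with $\hat L$ in place of $L$.

Every vector that the algorithm computes is supported on sampled edges. If an unsuccessful iteration makes a later step undefined, the output may be arbitrary.

Until Theorem 3.8 we assume $D\ge\mu^2$. Then $n\ge10^6$, $\delta\ge n^{-1/2}$, $\omega\le101n$, and

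$$\omega^2\rho\ge10^4\mu^2,\qquad \omega\ge100\mu^2\rho D,\qquad \rho D\ge1,\qquad \omega\rho\le101.\tag{3}$$

**Theorem 3.4 (Correctness of One Iteration).** *If (2) holds before an iteration, then with probability at least $1-n^{-6}$ it holds afterwards with $\alpha$ replaced by $(1-\epsilon/10)\,\alpha(2-\alpha)$.*

The proof uses three lemmas. They show that the random operator $M=Q_3Q_2Q_1$ nearly preserves $L$, and that it disperses the weight of each light edge.

Throughout, we condition on $\hat L$ and write $Q=\mathbb EQ_j$. This matrix is nonnegative, and $Q\mathbf 1=\mathbf 1$ by Lemma 3.3. By (2), light edges have $R(e)\le\rho$. Definition 3.2 gives, for $a\ge0$ and each light arc $(v,u)$,

$$(Q_ja)(v,u)\le p_j(vu)\operatorname{load}_v(a).\tag{4}$$

**Lemma 3.5.** *Fix $a\ge0$ such that all loads of $a$ are at most $2D$ and all entries of $Qa$ are at most $2$. Fix positive semidefinite matrices $W$ and $H_g$ of order at most $n$, where $g$ ranges over the light arcs. Suppose that $H_g\preceq\rho W$ and $\sum_gH_g\preceq W$. With probability at least $1-(\omega+1)n^{-10}$,*

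$$\sum_g(Q_ja)(g)H_g=\sum_g(Qa)(g)H_g\pm3\delta W.$$

*Proof.* The left side is the average of $\omega$ independent copies of $X_\tau=\sum_g(P_\tau a)(g)H_g$. We have $\mathbb EX_\tau\preceq2W$ and

$$0\preceq X_\tau\preceq2D\sum_{g\in\tau}H_g\preceq2DW,$$

where the sum includes both arcs of each light edge of $\tau$.

The sum $\sum_{g\in\tau}H_g$ has mean at most $\rho W$, and each edge contributes at most $2\rho W$. By Lemma 2.1(b) with $\theta=1$, it is at most $4\lambda\rho W$ except with probability $n^{-10}$.

Replace $X_\tau$ by zero unless $X_\tau\preceq8\lambda\rho DW$. With probability at least $1-\omega n^{-10}$, this changes none of the samples. It changes the mean by at most $2Dn^{-10}W\preceq\delta W/2$. By Lemma 2.1(a) with $\theta=\delta$ and by (3), the truncated average deviates from its mean by at most

$$2\delta W+\frac{8\mu\lambda\rho D}{\omega}W\preceq2.08\,\delta W.$$

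Adding the two errors proves the lemma. ∎

**Lemma 3.6 (Preservation).** *With probability at least $1-400n^{-7}$, we have $L[M\mathbf 1]=L\pm9\delta L$.*

*Proof.* Put $a_0=\mathbf 1$ and $a_j=Q_ja_{j-1}$. We show for $j=0,1,2$ that

$$\|Qa_j-\mathbf 1\|_\infty\le3j\delta,\qquad \max_v\operatorname{load}_v(a_j)\le2D.\tag{5}$$

This is clear for $j=0$. Suppose that it holds for $j-1$, and condition on $a_{j-1}$, so that Lemma 3.5 applies to it. The error $y=a_j-Qa_{j-1}$ vanishes on heavy arcs.

For a heavy arc $e$, we therefore have $(Qy)(e)=0$. For a light arc $e$, apply Lemma 3.5 with the scalars $H_g=P(e,g)$ and $W=1$. Its hypotheses hold because $P(e,g)\le R(e)\le\rho$ and $P\mathbf 1=\mathbf 1$. Thus $\|Qy\|_\infty\le3\delta$. The first part of (5) now follows from

$$Qa_j-\mathbf 1=Qy+Q(Qa_{j-1}-\mathbf 1).$$

For the second part, let $H_g$ indicate that $g$ ends at $v$, and take $W=D$. This is allowed since $\rho D\ge1$. We obtain

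$$\operatorname{load}_v(a_j)\le\operatorname{load}_v(Qa_{j-1})+3\delta D\le(1+3j\delta)D\le2D.$$

Finally, apply Lemma 3.5 to $a_2$ with $H_g=\frac12b_gb_g^\top$ and $W=L$. This gives $L[a_3]=L[Qa_2]\pm3\delta L$, while (5) gives $L[Qa_2]=L\pm6\delta L$. We used Lemma 3.5 at most $3n^2$ times, which yields the stated probability. ∎

For an edge $f$, let $\mathbf 1_f$ indicate its two arcs, and put $A_f=L[M\mathbf 1_f]\succeq0$. Then

$$S=\sum_{f\in E}z(f)A_f,\qquad \sum_{f\in E}A_f=L[M\mathbf 1].$$

**Lemma 3.7 (Dispersion).** *With probability at least $1-2n^{-7}$, we have $N\preceq19L$ and*

$$A_f\preceq r(f)N\ \text{ for all heavy }f,\qquad A_f\preceq\rho^2N\ \text{ for all light }f.$$

*Proof.* We have $Y\preceq L[p_3/R]$. The latter has mean $L$ and summands at most $L/\omega$. Lemma 2.1(b) with $\theta=1$ gives $Y\preceq3L$, and hence $N\preceq19L$.

By (4), if $a\ge0$ has all loads at most $t$, then the light arcs contribute at most $t\rho Y$ to $L[Q_3a]$. It remains to bound the loads of $Q_2Q_1\mathbf 1_f$.

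*Heavy edges.* Start with unit weight on one arc of $f$. Each $Q_j$ retains this unit, and places on the light arcs at most the total weight of its input. After two steps the total weight is at most $3$. Counting both arcs gives $t\le6$, so

$$A_f\preceq b_fb_f^\top+6\rho Y\preceq r(f)N.$$

*Light edges.* By Lemma 2.1(b) with $\theta=1$ and by (3), all light edges $e$ satisfy

$$p_1(e)\le2\rho+\lambda/\omega\le2\lambda/\omega.$$

Condition on such a first batch. Start with unit weight on an arc of $f$ ending at $u$. After $Q_1$, all weight is on light arcs $(u,w)$. Call these weights $c_w$. They satisfy $\sum_wc_w\le1$, and $c_w\le2\lambda/\omega$ by (4).

After $Q_2$, all weight is still on light arcs, and the load at a node $v$ is at most

$$\sum_{w:\ wv\text{ light}}c_w\,p_2(wv).$$

This sum has mean at most $\rho$. Each occurrence of an edge in batch 2 contributes at most $2\lambda/\omega^2$. Lemma 2.1(b) therefore bounds it by $2\rho+2\lambda^2/\omega^2\le3\rho$. Counting both arcs gives $t\le6\rho$, so $A_f\preceq6\rho^2Y\preceq\rho^2N$.

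We used Lemma 2.1 at most $2n^3$ times. ∎

*Proof of Theorem 3.4.* Condition on batches 1–3 satisfying Lemmas 3.6 and 3.7. The matrices $A_f$ and $N$ are now fixed. We first claim that for every edge $f$,

$$\frac1{\omega r(f)}\left(2+\frac\lambda{\omega r(f)}\right)A_f\preceq\frac{\lambda}{\mu^2}N.\tag{6}$$

For heavy $f$, the left side is at most $\big(2/\omega+\lambda/(\omega^2\rho)\big)N$. For light $f$, we use $r(f)\ge R(f)\ge1/D$ to bound it by $\big(2\rho^2D/\omega+\lambda(\rho D/\omega)^2\big)N$. In both cases (3) gives (6).

Define $T_1=\sum_fx(f)A_f$ and $T_2=\sum_fx(f)^2A_f$, so that $T_2\preceq T_1$. Define also

$$S_1=\sum_f\frac{p_4(f)}{r(f)}A_f,\qquad S_2=\sum_f\frac{p_4(f)p_5(f)}{r(f)^2}A_f,\qquad S_3=\sum_fx(f)\frac{p_5(f)}{r(f)}A_f.$$

Then $S=2S_1-S_2$. By (6), Lemma 2.1(b) applies to $S_1$ and $S_3$ with $B=(\lambda/\mu^2)N$ and $\theta=\delta$. Since $(\lambda/\delta)B=\delta N$, it gives

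$$S_1=T_1\pm\delta(T_1+N),\qquad S_3=T_2\pm\delta(T_1+N).$$

In particular, $S_3\preceq2T_1+N$. The same lemma with $\theta=1$ gives $p_5(f)/r(f)\le2+\lambda/(\omega r(f))$ for all $f$.

Now condition on batch 5 as well. The matrix $S_2$ has conditional mean $S_3$, and (6) bounds its summands. Hence $S_2=S_3\pm2\delta(T_1+N)$.

Put $\bar S=2T_1-T_2\succeq T_1$. Combining the three estimates gives $S=\bar S\pm5\delta(\bar S+N)$, that is,

$$(1-5\delta)\bar S\preceq S+5\delta N\preceq(1+5\delta)\bar S+10\delta N.$$

Since $\bar S=\sum_fx(f)(2-x(f))A_f$ and $x(f)\in[\alpha,1]$, Lemma 3.6 yields

$$(1-9\delta)\,\alpha(2-\alpha)L\preceq\bar S\preceq(1+9\delta)L.$$

Using $N\preceq19L$, we conclude that

$$(1-14\delta)\,\alpha(2-\alpha)L\preceq S+5\delta N\preceq(1+205\delta)L.$$

Dividing by $1+205\delta$ proves the claim, because $220\delta=\epsilon/10$. The total failure probability is at most $403n^{-7}\le n^{-6}$. ∎

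**Theorem 3.8 (Error Bound and Complexity).** *Let $G$ be connected and simple, with maximum degree at most $D\le n$, and let $0<\epsilon\le1/2$. Algorithm 1 uses $O(D^{1/3}\epsilon^{-4/3}\log^4n)$ USTs and $O(n^3\log n)$ arithmetic operations. With probability at least $1-1/n$,*

$$(1-\epsilon/4)L\preceq\hat L\preceq L,\qquad |\tilde\kappa-\kappa(G)|\le\epsilon\,\kappa(G).$$

*Proof.* If $D<\mu^2$, edge collection recovers $L$ with the stated probability. It uses $O(D\log n)=O(D^{1/3}\mu^{4/3}\log n)$ trees.

Otherwise, the initial tree satisfies (2) with $\alpha=n^{-3}$. Indeed, its resistances are at most $n$, so $b_eb_e^\top\preceq n\hat L$ for every edge $e$. By Theorem 3.4, all iterations succeed with probability at least $1-1/n$.

While $\alpha\le1/2$, each iteration multiplies $\alpha$ by at least $1.4$. This phase lasts at most $9\ln n+1$ iterations. Afterwards the new value $\alpha'$ satisfies

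$$1-\alpha'\le\epsilon/10+(1-\alpha)/2.$$

So $\lceil\log_2(10/\epsilon)\rceil\le\ln n+1$ further iterations give $\alpha\ge1-\epsilon/4$, and later iterations preserve this bound. The number of trees is again $O(D^{1/3}\mu^{4/3}\log n)$, and $\mu=O(\epsilon^{-1}\log^2n)$.

Relation (2) also holds for the diagonals of $L$ and $\hat L$. By the Courant–Fischer theorem, each generalized eigenvalue changes by a factor in $[\alpha,1/\alpha]$. The same is then true of KC, which proves the error bound.

Finally, a pseudo-inverse costs $O(n^3)$ operations and a pivot costs $O(n^2)$. Since $\omega\le101n$, each iteration costs $O(n^3)$. The value $\tilde\kappa$ is the trace of one more pseudo-inverse. ∎

**Comparison to TTF [8].** Our bound has no diameter factor, and its dependence on the error is $\epsilon^{-4/3}$ in place of $\epsilon^{-2}$. It involves the maximum degree and logarithmic factors, whereas that of [8] involves the average degree. The bound of [8] can therefore be smaller on sparse graphs of small diameter.

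**Comparison to [6, 7].** These results assume that the effective resistances are supplied. Theorem 3.8 removes the assumption, and the next section shows that its extra cost is necessary up to logarithmic factors. Our output is positive semidefinite, but some of its edge weights may be negative.

## 4 Lower Bounds for KC Estimation

### 4.1 A Family of Regular Graphs

Take disjoint cliques $V_1,V_2$ with $D$ nodes each, and two further nodes $h_1,h_2$, called *hubs*. Choose sets $U_i\subset V_i$ of size $K$, where $1\le K\le D/10$. Join $h_i$ to every node of $V_i\setminus U_i$ and of $U_{3-i}$.

The resulting graph is $D$-regular and has diameter three. We call the four sets $U_i$ and $V_i\setminus U_i$ its *classes*. Each clique node has one edge to a hub, called its *spoke*.

**Lemma 4.1.** *The Kemeny constant of this graph is*

$$\kappa_K=\frac{2D(D-1)}{D+1}+\frac{D(D+1)^2}{4K(D-K)}.$$

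*Proof.* Vectors supported on one class and summing to zero give the Laplacian eigenvalue $D+1$ with multiplicity $2D-4$. It remains to consider vectors that are constant on each class.

Those that are symmetric under exchanging the indices $1$ and $2$ behave as on a complete graph with $D+1$ nodes. They give the eigenvalues $0,D+1,D+1$. On antisymmetric vectors, in the coordinates $(U_1,\,V_1\setminus U_1,\,h_1)$, the Laplacian acts as

$$\begin{pmatrix}D-K+1&-(D-K)&1\\-K&K+1&-1\\K&-(D-K)&D\end{pmatrix}.$$

Its characteristic polynomial is $t(t-D-1)^2-4K(D-K)$. The reciprocals of the roots sum to $(D+1)^2/(4K(D-K))$. Normalized eigenvalues are Laplacian eigenvalues divided by $D$, so (1) gives the formula. ∎

Next we show that a tree reveals no more than a few elementary operations do. A *draw* returns a uniform node of a specified class. A *probe* returns the class of a specified node.

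**Lemma 4.2 (Simulation).** *A UST of this graph can be generated exactly, without knowing $K$, from at most five draws and probes in expectation.*

*Proof.* Let $X$ be the set of nodes whose spokes lie in the tree. Let $i_1,i_2$ count its nodes in the two classes of $V_1$, and let $i_3,i_4$ do the same for $V_2$. We count the spanning trees with a given $X$.

Deleting the hubs leaves a forest in each clique. Exactly one component of these forests has two spokes, one to each hub. Every other component has exactly one spoke.

Put $i=i_1+i_2$. By Cayley's formula for rooted forests, $V_1$ has $iD^{D-1-i}$ spanning forests with one spoke per component. Next, fix a pair $u,v\in X\cap V_1$ from different classes. There are $(i-1)D^{D-i}$ spanning forests rooted at $(X\cap V_1)\setminus\{v\}$. By symmetry among the roots, $v$ lies in the component of $u$ in exactly $D^{D-i}$ of them.

The same counts apply to $V_2$. The number of spanning trees with the given $X$ is therefore

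$$D^{2D-1-|X|}\big[i_1i_2(i_3+i_4)+(i_1+i_2)i_3i_4\big].$$

The bracket counts triples in $X$ taken from three distinct classes. So $X$ can be generated by choosing a uniform triple of this kind, and then adding each other clique node independently with probability $1/(D+1)$.

To choose the triple, select a clique by a fair coin and draw once from each of its classes. Then probe a uniform node of the other clique. The fair coin is correct because each choice accounts for $K(D-K)D$ triples. Probing the added nodes costs fewer than two operations in expectation.

All spokes of the tree are now known. We complete them to a spanning tree uniformly using clique edges, which needs no further information. ∎

### 4.2 Lower Bound for All Estimators

**Theorem 4.3.** *There are absolute constants $c,D_0>0$ such that the following holds for $D\ge D_0$ and $0<\epsilon\le1/20$. Suppose that an estimator receives $k$ independent USTs and returns KC within relative error $\epsilon$, with probability at least $2/3$, on every $D$-regular simple graph with $2D+2$ nodes and diameter three. Then*

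$$k\ge c\min\{D,\ D^{1/3}\epsilon^{-4/3}\}.$$

*Proof.* The two terms agree at $\epsilon=D^{-1/2}$, so we may assume $\epsilon\ge D^{-1/2}$. Set

$$K=\big\lfloor(D/\epsilon)^{2/3}/20\big\rfloor,\qquad K'=K+\lceil6\epsilon K\rceil=(1+\eta)K.$$

For large $D$ we have $\epsilon K\ge1$. Hence $6\epsilon\le\eta\le7\epsilon$ and $K'\le D/10$.

The second term in Lemma 4.1 is at least half of $\kappa_{K'}$. Replacing $K'$ by $K$ multiplies this term by $1+\eta(D-K-K')/(D-K)\ge1+0.8\eta$. Therefore

$$\frac{\kappa_K}{\kappa_{K'}}\ge1+2.4\epsilon>\frac{1+\epsilon}{1-\epsilon}.$$

Choose $U_1,U_2$ independently and uniformly, both of size $K$ under one hypothesis and both of size $K'$ under the other. The estimator distinguishes the hypotheses. So the two laws of its input have total variation distance at least $1/3$.

Now consider any procedure making at most $q\le K/2$ draws and probes. Before an operation in $V_1$, suppose that $i$ nodes are known to lie in $U_1$ and $j$ are known to lie outside it. Given the history, $U_1$ is uniform among the consistent sets. The outcome depends on the hypothesis only through one bit:

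- A probe of an unknown node finds it in $U_1$ with probability $(K-i)/(D-i-j)$.
- A draw from $U_1$ returns a known node with probability $i/K$.
- A draw from $V_1\setminus U_1$ returns a known node with probability $j/(D-K)$.

Given this bit, a draw is uniform over the known nodes of its class, or over all unknown nodes of $V_1$. A probe of a known node reveals nothing. The same holds for $V_2$.

The Kullback–Leibler divergence between Bernoulli laws with means $a$ and $b$ is at most $(a-b)^2/(b(1-b))$. Take $a$ under $K$ and $b$ under $K'$, so that $b\le1/2$ in all three cases. For a probe, the divergence is at most

$$\frac{2(\eta K)^2}{(K'-i)(D-i-j)}\le\frac{8\eta^2K}{D}.$$

For a draw, $|a-b|\le\eta b$ and $b\le q/K$, so it is at most $2\eta^2q/K$. By the chain rule, the two transcripts have divergence at most

$$8\eta^2\left(\frac{qK}{D}+\frac{q^2}{K}\right).$$

Take $q=c_1D^{1/3}\epsilon^{-4/3}$. The divergence is then $O(c_1+c_1^2)$, and $q/K=O(c_1(D\epsilon^2)^{-1/3})=O(c_1)$. For a small absolute constant $c_1$, we have $q\le K/2$, and Pinsker's inequality bounds the total variation distance by $1/10$.

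Suppose that $k\le q/50$. By Lemma 4.2 and Markov's inequality, $q$ operations suffice to generate all $k$ trees, except with probability $1/10$ under each hypothesis. The two laws of the trees are then within distance $3/10<1/3$, a contradiction. ∎

### 4.3 Lower Bound for TTF

Let $\tau_0$ be the rooted BFS tree used by TTF. For $e\in\tau_0$, let $\operatorname{vol}(e)$ be the total degree of the nodes below $e$. TTF outputs the average of $f(\tau)/(2m)$ over its samples. In $f(\tau)$, each edge $e\in\tau\cap\tau_0$ and each node below $e$ contribute at most the degree of that node times $2m$, in absolute value [8]. Hence

$$\frac{|f(\tau)|}{2m}\le\sum_{e\in\tau\cap\tau_0}\operatorname{vol}(e).\tag{7}$$

**Theorem 4.4.** *Let $D\ge1000$ and $K=\lfloor D/1000\rfloor$. On the graph of Section 4.1, TTF with any root and at most $K/120$ samples returns less than $\kappa_K/2$ with probability at least $4/5$.*

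*Proof.* Once BFS processes a node of a clique, the whole clique has been discovered. So at most six nodes of $\tau_0$ have children: the first processed node of each clique, the two hubs, and the parents of the hubs. All but at most six edges of $\tau_0$ therefore lead to leaves and have $\operatorname{vol}(e)=D$.

A clique edge has $R(e)\le2/D$ by Rayleigh monotonicity. By the proof of Lemma 4.2, a given spoke appears with probability at most $2/K$, and a tree has at most five spokes in expectation. Thus, with probability at least $9/10$, no sample contains any of the exceptional edges.

The same bounds give $\sum_{e\in\tau_0}R(e)\le4+5$. So the leaf edges contribute at most $9D$ to (7) in expectation. Their average contribution is at most $90D$ with probability at least $9/10$. On the other hand, Lemma 4.1 gives $\kappa_K\ge D^2/(4K)\ge250D$. ∎

## 5 Related Work

**Random Spanning Trees as Sparsifiers.** Goyal, Rademacher and Vempala [5] showed that unions of a few USTs approximate the cuts of bounded-degree graphs within a logarithmic factor. Fung and Harvey [3] obtained cut sparsifiers from resistance-weighted trees, and the spectral versions are due to [6, 7]. The idea of alternating between resistance estimates and matrix estimates comes from iterative row sampling [9]. There the algorithm chooses the sampling probabilities, whereas here they are unknown.

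**Estimation from Weighted Samples.** Counting collisions is a standard tool in distribution testing [4]. Motwani, Panigrahy and Xu [12] found a cube-root rate for estimating a sum of $n$ numbers from both uniform and proportional samples. Beretta and Tětek [2] sharpened it to $n^{1/3}\epsilon^{-4/3}$. The trade-off between draws and probes in Theorem 4.3 is the one behind those results, and Lemma 4.2 is what transfers it to spanning trees. Their algorithms observe the weight of each sample and can request uniform samples. A UST provides neither, and we must estimate all quadratic forms of $L$ simultaneously.

## 6 Conclusion

We have determined, up to logarithmic factors, the worst-case number of uniform spanning trees needed to estimate the Kemeny constant of an unseen simple graph. For large even $n$ and $\epsilon\le1/20$, it is $\min\{n,\ n^{1/3}\epsilon^{-4/3}\}$. The upper bound follows from Theorem 3.8 and edge collection, and the lower bound from Theorem 4.3. In the worst case, estimating this single number takes nearly as many trees as approximating the whole Laplacian. The exact logarithmic factors, and the best bound in terms of the average degree, remain open.
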